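\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\ha}{\widehat{\mathfrak{a}}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sur}{sur}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Nearly Sharp Width Bounds for Tanh Networks Trained near Initialization with PGD for Deep Ritz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complete error analyses of the deep Ritz method (DRM) use a sum of $A$ small tanh subnetworks, whose inner weights are drawn uniformly from $[-B,B]$ and trained by projected gradient descent (PGD). We determine, up to logarithmic factors, how large $A$ must be for elliptic problems with bounded data in dimension $d\ge3$. The subnetworks may have any fixed shape with $L$ hidden layers. Suppose that the inner weights move by at most $cB^{1-L}$ and the outer weights are polynomially bounded. Then a worst-case $H^1$ error $\varepsilon$ requires $B^L\gtrsim\varepsilon^{-1}$ and $A\gtrsim B^L\varepsilon^{-(d-1)}$, whatever the number of samples and iterations. Conversely, PGD with suitable radii, step size, stopping time and sample size attains error $\varepsilon$ at this width. For the three-layer scheme of Jiao, Lai and Wang with $n$ samples, keeping their rate and their other parameter rules, the smallest admissible width is $n^{(40d^3+d-1)/(288d^3+4)}$ up to logarithms. For $d=3$ this exponent is about $0.139$, whereas their condition has an exponent above $81000$.
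\end{abstract}

\section{Introduction}

Neural networks are now a common tool for solving partial differential equations. In the deep Ritz method \cite{EYu}, a network is trained to minimize a Monte Carlo approximation of the energy of an elliptic problem. Its accuracy depends on approximation, on generalization and on optimization.

The first two aspects have been studied at length. Approximation by tanh networks in Sobolev norms is treated in \cite{DLM}. Rates for exact minimizers of the sampled energy are given in \cite{JLLWY,Lu}. For $H^2$ solutions and $n$ samples, \cite{Lu} obtains the $H^1$ rate $n^{-1/(d+2)}$ up to logarithms.

Jiao, Lai and Wang \cite{JLW} added the optimization error, using an approach developed for regression by Kohler and Krzy\.zak \cite{KK}. Their network is a sum of $A$ three-layer subnetworks. The inner weights are drawn from a large box, and PGD keeps them near their initial values. They state the rate $n^{-1/(288d^3+4)}$ for the Neumann and Robin problems under the overparameterization condition
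\begin{equation}\label{oldA}
A=n^{\frac{415d^4(d+3)5^{d+2}}{288d^3+4}}.
\end{equation}
This width ensures that the initialization contains a close copy of every subnetwork of a prescribed approximator. Reducing the resources that such analyses require is among the open directions of the survey \cite{survey}. We ask how far \eqref{oldA} can be lowered, and we answer this up to logarithms for $d\ge3$.

\subsection{Main Results}

We first state the answer for the scheme of \cite{JLW}. The formal version is Theorem \ref{sharp}. It follows from Theorems \ref{lower} and \ref{upper}, which cover every fixed depth and general parameters.

\begin{theorem}[informal version]
Let $d\ge3$, let the data be bounded, and let $n$ be large. Use the three-layer network, initialization, constraint set, step size rule and stopping rule of \cite{JLW}, but leave $A$ free. Put
\[
\alpha_d=\frac{40d^3+d-1}{288d^3+4}.
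\]
\begin{enumerate}
\item If $Cn^{\alpha_d}\ln n\le A\le\sqrt n$, then with probability at least $1-4/n$ the output of PGD has $H^1$ error at most $Cn^{-1/(288d^3+4)}$.
\item If $A\le n^{\alpha_d}(\ln n)^{-C}$, there is a source term with $\|f\|_{L^\infty}\le1$ for which, with probability at least $1-1/\ln n$, every network in the constraint set has $H^1$ error at least $cn^{-1/(288d^3+4)}\ln n$.
\end{enumerate}
\end{theorem}

Since $\alpha_d<0.14$, the scheme needs far fewer parameters than samples.

\subsection{Our Contributions}

Let $L$ be the number of hidden layers, $B$ the initialization range and $M$ the $\ell^1$ bound on the outer weights. We always assume $d\ge3$ and a fixed shape of the subnetworks.

\begin{enumerate}
\item Suppose that the inner weights move by at most $cB^{1-L}$. We prove that a worst-case error $\varepsilon$ requires
\begin{equation}\label{law}
A\gtrsim B^L\varepsilon^{-(d-1)},\qquad B^L\gtrsim\varepsilon^{-1},\qquad M\gtrsim\varepsilon^{-(d-3)/2},
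\end{equation}
up to powers of $\ln(BM/\varepsilon)$. The first inequality is our main result. It says that each hidden layer multiplies the necessary width by $B$.

\item We prove that \eqref{law} is also sufficient for PGD, up to logarithms, under explicit conditions on the other parameters. At the best scale $B=\varepsilon^{-1/L}$ the width is about $\varepsilon^{-d}$. PGD then has error $O((\ln^2n/n)^{1/(d+2)})$ for Dirichlet, Neumann and Robin problems with bounded data.
\end{enumerate}

The idea of the lower bound is as follows. The gradient of a random subnetwork is negligible outside a set of expected thickness about $B^{-L}$. A field carried by such a set has little energy at low frequencies. This alone does not suffice, because large outer weights might cancel the high frequencies of many overlapping subnetworks. We control this cancellation by adding the subnetworks in decreasing order of thickness and showing that few of them make a small angle with the span of their predecessors.

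\subsection{Related Works}

The analysis in \cite{DRMrev} treats deeper subnetworks and uses $\varepsilon^{-\kappa}$ of them, with $\kappa$ of order at least $d^3\log^2d$ for $H^2$ solutions. It also allows a growing projection radius, a regime that our lower bound does not cover.

For one hidden layer, \cite{DMSW} obtains the $H^1$ rate $A^{-1/4}$ for random tanh features and sufficiently smooth targets, by balancing the smoothing of a step function against the Monte Carlo variance. Our upper bound uses the same balance, with a ridgelet representation \cite{Candes} and sampling as in \cite{Barron}. The works \cite{FuWang,LMX} attain the order of the Kolmogorov width with suitably chosen shallow dictionaries. The lack of theory for the sampling interval of random features is noted in \cite{MXX}.

The lower bounds for random features in \cite{YS,Hsu} rest on the fact that a small space cannot approximate many nearly orthogonal functions. For frozen subnetworks this gives $A\gtrsim\varepsilon^{-d}$, independently of $B$. With the parameters of \cite{JLW} it yields the exponent $d/(288d^3+4)$, far below $\alpha_d$. The exponent $d-1$ in \eqref{law} also occurs in Maiorov's theorem on ridge functions \cite{Maiorov}, which concerns arbitrary profiles and has no factor like $B^L$.

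Our thickness estimate adapts the quantitative Sard theorems of \cite{Yomdin,KOS}. Our average over affine maps is a local form of Calder\'on's formula \cite{Calderon}. Comparing regularized Gram matrices is a standard step for random features \cite{RR}.

\subsection{Organization of This Paper}

Section 2 fixes the problem and the algorithm, and Section 3 collects tools. Section 4 decomposes the error. Section 5 bounds the approximation error from both sides. Sections 6 and 7 treat generalization and optimization. Section 8 derives the rates, and Section 9 concludes.

\section{Deep Ritz Method}

Let $d\ge3$ and let $\Omega\subset(0,1)^d$ be a convex domain with smooth boundary. We consider
\[
-\Delta u+wu=f\quad\text{in }\Omega
\]
with the Dirichlet condition $u=0$, the Neumann condition $\partial_nu=g$, or the Robin condition $u+\beta\partial_nu=g$ with fixed $\beta>0$. We assume
\begin{equation}\label{data}
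f,w\in L^\infty(\Omega),\qquad w\ge c_w>0,\qquad g\in H^{1/2}(\partial\Omega)\cap L^\infty(\partial\Omega).
\end{equation}
Compared with the assumptions stated in \cite{JLW}, we have added $d\ge3$, $\beta>0$ and the boundedness of $g$.

The target accuracy is written as $1/K$ with $K\ge1$. Define
\[
\fa(v,v')=\int_\Omega(\nabla v\cdot\nabla v'+wvv')+\gamma\int_{\partial\Omega}vv',\qquad
\ell(v)=\int_\Omega fv+\int_{\partial\Omega}\tilde gv.
\]
Here $(\gamma,\tilde g)$ is $(0,g)$ for the Neumann problem and $(1/\beta,g/\beta)$ for the Robin problem. For the Dirichlet problem we use the penalty $(\gamma,\tilde g)=(K,0)$. Let $u^*$ minimize $\frac12\fa(v,v)-\ell(v)$ over $H^1(\Omega)$.

Draw $X_1,\dots,X_n\sim U(\Omega)$ and $Y_1,\dots,Y_n\sim U(\partial\Omega)$ independently. Replacing the integrals by $|\Omega|$ and $|\partial\Omega|$ times the sample means gives $\ha$, $\widehat\ell$ and the loss $\hL(v)=\frac12\ha(v,v)-\widehat\ell(v)$. We write $\|v\|_\fa^2=\fa(v,v)$ and $\|v\|_{\ha}^2=\ha(v,v)$.

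Fix $L\ge1$ and widths $m_1,\dots,m_L\ge1$, and put $m_0=d$. A subnetwork with inner parameters $\theta=(W^l,b^l)_{l\le L}\in\R^P$ computes
\[
z^1=W^1x+b^1,\qquad z^l=W^l\tanh z^{l-1}+b^l,\qquad \phi_i(x;\theta)=\tanh z_i^L.
\]
The network with parameters $W=(\theta_1,\dots,\theta_A,a)$ is
\[
f_W(x)=\sum_{s=1}^A\Big(a_{s,0}+\sum_{i=1}^{m_L}a_{s,i}\phi_i(x;\theta_s)\Big).
\]
The three-layer network of \cite{JLW} has $L=2$.

At initialization $a=0$, and the $\theta_s^0$ are uniform on $[-B,B]^P$, independent of each other and of the samples. The constraint set is
\begin{multline*}
\mathcal C=\big\{W:\ \|a\|_1\le M,\\
\|W_s^l-(W_s^l)^0\|_F\le\rho,\ \|b_s^l-(b_s^l)^0\|_2\le\rho\ \text{ for all }s,l\big\},
\end{multline*}
and $\mathcal F=\{f_W:W\in\mathcal C\}$. Writing $\hL(W)=\hL(f_W)$, PGD is
\[
W_{t+1}=\mathrm{proj}_{\mathcal C}\big(W_t-\eta\nabla\hL(W_t)\big),\qquad t=0,\dots,T-1.
\]

\begin{remark}
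The definition of the outer norm in \cite{JLW} is printed with a square root, but the proofs there use an $\ell^1$ norm. We follow the proofs. Replacing $\|a\|_1$ by a uniformly equivalent norm changes only constants below.
\end{remark}

Positive constants $c,C$ may depend on $d$, $\Omega$, $L$, the widths $m_l$, the bounds in \eqref{data} and $\beta$. They do not depend on $A,B,M,K,\rho,n,\eta,T$ or on the integer $R$ used below. In particular $\gamma\le CK$. Euclidean norms are denoted by $|\cdot|$, and all cubes are parallel to the axes.

\section{Preliminaries}

\subsection{Sobolev Spaces}

We use the extension theorem, $H^2$ regularity on smooth domains and the trace inequality $\|v\|_{L^2(\partial\Omega)}^2\le C\|v\|_{L^2(\Omega)}\|v\|_{H^1(\Omega)}$; see \cite{Grisvard}. The next estimates are known \cite{JLLWY,JLW}.

\begin{lemma}\label{reg}
We have $\|u^*\|_{H^2(\Omega)}+\|u^*\|_\fa\le C$ and $\|u^*-u\|_{H^1(\Omega)}\le C/K$.
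\end{lemma}
\begin{proof}
The identity $\|u^*\|_\fa^2=\ell(u^*)$ bounds $\|u^*\|_\fa$. For the Neumann and Robin problems $u^*=u$, and elliptic regularity applies. For the Dirichlet problem choose $z$ with trace $\partial_nu$ and $\|z\|_{H^1}\le C$. Then
\[
\fa(u^*-u+z/K,v)=K^{-1}\int_\Omega(\nabla z\cdot\nabla v+wzv)\qquad(v\in H^1(\Omega)),
\]
so $\|u^*-u\|_{H^1}\le C/K$. Hence $\partial_nu^*=-K(u^*-u)$ is bounded in $H^{1/2}(\partial\Omega)$, and Neumann regularity bounds $\|u^*\|_{H^2}$.
\end{proof}

\subsection{Derivatives of a Subnetwork}

Put $D=(-1,2)^d$.

\begin{lemma}\label{analytic}
There is $c_0\in(0,1)$ with the following property. Let $B\ge1$, $x\in D$, $\theta\in[-3B,3B]^P$, and
\[
\|x'-x\|_\infty\le c_0B^{-L},\qquad\|\theta'-\theta\|_\infty\le c_0B^{1-L}.
\]
\begin{enumerate}
\item Every $z_i^l$ changes by at most $1/2$ between $(x,\theta)$ and $(x',\theta')$.
\item $|\partial_x^\alpha\partial_\theta^\nu\phi_i(x;\theta)|\le C_{\alpha,\nu}B^{L|\alpha|+(L-1)|\nu|}$.
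\item The Taylor polynomial of degree $R$ of $\nabla_x\phi_i$ at $(x,\theta)$ has error at most $CB^L2^{-R}$ at $(x',\theta')$.
\end{enumerate}
\end{lemma}
\begin{proof}
On the strip $|\mathrm{Im}\,z|\le1/2$ we have $|\tanh z|\le1$ and $|\tanh'z|\le2$. Let $(x',\theta')$ range over the complex polydisc with four times the stated radii, and let $\delta_l$ be the largest change of an entry of $z^l$. Then $\delta_1\le Cc_0B^{1-L}$, and $\delta_l\le C(B\delta_{l-1}+c_0B^{1-L})$ as long as $\delta_{l-1}\le1/2$. For small $c_0$, induction gives $\delta_l\le Cc_0B^{l-L}\le1/2$. Thus $\phi_i$ is holomorphic and bounded by $1$ on this polydisc, and Cauchy's estimates give (2). They also bound $\nabla_x\phi_i$ by $CB^L$ on the polydisc with twice the stated radii. Expanding on the complex line through the two points gives (3).
\end{proof}

\subsection{Definable Functions}

A set or function is \emph{definable} if it is described by a first-order formula over $\R$ using $+$, $\times$, $<$ and $\exp$. Subnetworks and their derivatives are definable jointly in $(x,\theta)$. This structure is o-minimal by Wilkie's theorem \cite{Wilkie}. We use three consequences \cite[Chapters 3, 6 and 7]{vdD}.
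\begin{itemize}
\item The members of a definable family of subsets of $\R$ have a uniformly bounded number of connected components.
\item From each member of a definable family of nonempty sets one can choose a point that depends definably on the parameter.
\item If $y$ is a definable function on $E\subset\R^q$, then almost every point of $E$ is an interior point near which $y$ is $C^1$.
\end{itemize}

\begin{lemma}\label{BV}
Let $y_p:E_p\to\R$, with $E_p\subset\R^q$, be a definable family. There is $C$, depending only on the family, such that for every $p$ and every cube $Q$ of side $r$,
\[
\int_{E_p\cap Q}|\nabla y_p|\le Cr^{q-1}\sup_{E_p}|y_p|.
\]
\end{lemma}
\begin{proof}
On a line parallel to the $i$th axis, consider the interior points of $E_p$ near which $y_p$ is $C^1$ and at which $\partial_iy_p>0$. They form at most $C$ intervals, uniformly in $p$ and in the line. The integral of $\partial_iy_p$ over each interval is at most $2\sup|y_p|$. The same argument applies to $-y_p$. Now use Fubini's theorem and sum over $i$.
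\end{proof}

\subsection{Concentration Inequalities}

\begin{lemma}[\cite{Tropp}, Theorem 1.1]\label{chernoff}
Consider a sum of independent positive semidefinite $q\times q$ matrices of norm at most $b$. If its mean is $I$, then it lies between $I/2$ and $2I$ with probability at least $1-2qe^{-1/(8b)}$.
\end{lemma}

\begin{lemma}[\cite{Pinelis}]\label{bernstein}
Let $n\ge3$ and let $Z_1,\dots,Z_n$ be i.i.d.\ Euclidean random vectors with $|Z_i|\le b$ and $\E|Z_i|^2\le\sigma^2$. With probability at least $1-1/n$ and an absolute constant $C$,
\[
\Big|\frac1n\sum_iZ_i-\E Z_1\Big|\le C\Big(\sigma\sqrt{\frac{\ln n}{n}}+\frac{b\ln n}{n}\Big).
\]
\end{lemma}

\section{Error Decomposition}

Let $v_a$ be the network with outer weights $a$ and the initial inner weights. It is linear in $a$. Put
\[
N(a)^2=\|v_a\|_\fa^2+\frac{|a|^2}{\eta T},\qquad
\widehat N(a)^2=\|v_a\|_{\ha}^2+\frac{|a|^2}{\eta T}.
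\]
Let $a_T$ be the outer part of $W_T$. Given a comparison vector $a^*$, put $\bar a=a_T-a^*$, and define the vector $\Xi$ by
\[
\Xi\cdot a=(\ha-\fa)(v_{a^*},v_a)-(\widehat\ell-\ell)(v_a).
\]
The approximation, generalization and optimization errors are
\begin{gather*}
\mathcal E_{app}=\|v_{a^*}-u^*\|_\fa,\qquad\mathcal E_{gen}=\sqrt{\eta T}\,|\Xi|,\\
\mathcal E_{opt}=\hL(v_{a_T})-\hL(v_{a^*})+\frac{|\bar a|^2}{2\eta T}.
\end{gather*}

\begin{lemma}\label{decomp}
If $\widehat N^2\ge N^2/2$, then $\frac14N(\bar a)^2\le\mathcal E_{opt}+(\mathcal E_{app}+\mathcal E_{gen})N(\bar a)$.
\end{lemma}
\begin{proof}
Expanding $\hL$ around $v_{a^*}$ and using $\ell=\fa(u^*,\cdot)$ gives
\[
\mathcal E_{opt}=\tfrac12\widehat N(\bar a)^2+\fa(v_{a^*}-u^*,v_{\bar a})+\Xi\cdot\bar a.
\]
Apply the Cauchy--Schwarz inequality to the last two terms.
\end{proof}

In the other direction, the error of every iterate is at least $\dist_{H^1}(u,\mathcal F)$. This distance depends on the initialization, but not on the samples or on the training.

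\section{Approximation Error}

The first three subsections prove the lower bound, and the fourth proves the upper bound. For the lower bound, $B\ge2$ and $R$ is an integer with $R\ge\max\{2,\ln B\}$. Constant factors are absorbed into $R^C$.

\subsection{Thickness of the Active Set}

\begin{definition}
The thickness of a measurable set $S\subset D$ is
\[
\tau(S)=\sup_Q\frac{|S\cap Q|}{\mathrm{side}(Q)^{d-1}},
\]
where $Q$ ranges over all cubes. It is subadditive and at most $3$.
\end{definition}

Let $\bar z^l$ be the preactivations obtained when $\tanh t$ is replaced by the clipped function $\tanh(\max\{-R,\min\{R,t\}\})$. The \emph{active set} of a subnetwork is
\[
S(\theta)=\{x\in D:\ \text{for every }l\le L\text{ there is }i\text{ with }|\bar z_i^l(x)|<R\}.
\]

\begin{proposition}\label{thick}
If $\theta$ is uniform on $[-2B,2B]^P$, then $\E\,\tau(S(\theta))\le R^CB^{-L}$.
\end{proposition}
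\begin{remark}
The proof gains a factor of about $1/B$ from each layer. A layer typically expands by a factor of order $B$. It may fail to expand, but only with probability about $1/B$, and in that case we merge it with the next layer.
\end{remark}
\begin{proof}
A \emph{pattern} specifies, for each $l$, the nonempty set $I_l$ of indices with $|\bar z_i^l|<R$ and the signs of the other preactivations. There are at most $C$ patterns. So it suffices to fix one and bound the expected thickness of the set $S$ of points that realize it.

Put $D_0=D$ and $D_l=(-R,R)^{I_l}$. Let $\Psi_1(x)=(W^1x+b^1)_{I_1}$. For $l\ge2$ and $t\in\R^{I_{l-1}}$, let $\Psi_l(t)=(W^lo+b^l)_{I_l}$. Here $o_i=\tanh t_i$ for $i\in I_{l-1}$, and otherwise $o_i=\pm\tanh R$ with the prescribed sign. These maps are smooth. Write $\Psi_{l,j}=\Psi_l\circ\dots\circ\Psi_{j+1}$. For $x\in S$ we have $\Psi_{l,0}(x)\in D_l$ for all $l$.

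For a matrix $J$ let $\sur J=\min_{|v|=1}|J^\top v|$, so that $\sur(J_1J_2)\ge\sur J_1\sur J_2$. Let $\Gamma_l$ be the number
\[
\inf\{\sur\Psi_{l,j}'(t):\ 0\le j<l,\ t\in D_j,\ \Psi_{l,j}(t)\in D_l\}
\]
clipped to $[1,B]$, with $\inf\emptyset=\infty$. It depends only on the first $l$ layers.

\emph{Step 1: $\tau(S)\le CR\prod_l\Gamma_l^{-1}$.} This is clear if all $\Gamma_l$ equal $1$. Otherwise let $l_1<\dots<l_k$ be the layers with $\Gamma_l>1$. Apply the chain rule to $\Psi_{l_k,0}=\Psi_{l_k,l_{k-1}}\circ\dots\circ\Psi_{l_1,0}$. It gives $\sur\Psi_{l_k,0}'\ge\prod_l\Gamma_l$ on $S$. Any coordinate $y$ of $\Psi_{l_k,0}$ therefore satisfies $|y|<R$ and $|\nabla y|\ge\prod_l\Gamma_l$ on $S$. For a cube $Q$ of side $r$, Lemma \ref{BV} yields
\[
|S\cap Q|\prod_l\Gamma_l\le\int_{Q\cap\{|y|<R\}}|\nabla y|\le CRr^{d-1}.
\]

\emph{Step 2: the distribution of $\Gamma_l$.} Fix $j<l$, $\Gamma\ge1$, and all parameters except $b=b^l_{I_l}\in\R^q$, where $q=|I_l|$. Then $\Psi_{l,j}=\Psi+b$ with $\Psi$ independent of $b$. Let $E$ be the set of $b$ for which some $t\in D_j$ satisfies
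\[
\Psi(t)+b\in D_l,\qquad\sur\Psi'(t)<\Gamma.
\]
Choose such a point $t(b)$, definably in $b$, $\Gamma$, $R$ and the other parameters. Put $y(b)=\Psi(t(b))+b$. Almost everywhere on $E$ we have $I=y'-\Psi't'$. Transposing and applying this to a unit vector $v$ with $|(\Psi')^\top v|<\Gamma$ gives
\[
1\le\|y'(b)\|+\Gamma\|t'(b)\|.
\]
All coordinates of $y$ and $t$ are bounded by $R$. Integrating and using Lemma \ref{BV}, we obtain $|E\cap[-2B,2B]^q|\le CR\Gamma B^{q-1}$.

Sum over $j$. Conditionally on the first $l-1$ layers, we get $\Prob(\Gamma_l<\Gamma)\le CR\Gamma/B$ for $1<\Gamma\le B$. Under the same conditioning,
\[
\E\,\Gamma_l^{-1}=\frac1B+\int_1^B\Prob(\Gamma_l<\Gamma)\frac{d\Gamma}{\Gamma^2}\le\frac{CR\ln B}{B}.
\]
Step 1 and successive conditioning give $\E\,\tau(S)\le CR(R\ln B/B)^L$.
\end{proof}

\subsection{The Span of Many Thin Fields}

Fix a closed cube $Q_0\subset\Omega$ and put
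\[
\mu(x)=4^{-R\dist(x,Q_0)/\dist(Q_0,\partial\Omega)},\qquad\cH=L^2(\R^d,\mu\,dx;\R^d).
\]
The weight equals $1$ on $Q_0$ and is at most $4^{-R}$ outside $\Omega$. It changes by a bounded factor over distances of order $1/R$. Its purpose is to remove boundary effects. We denote by $\Pi_E$ the orthogonal projection of $\cH$ onto a subspace $E$.

Let $Gx=Jx+y$ be a random affine map. The entries of $J-I$ and $y$ are independent and uniform on $[-\epsilon_0,\epsilon_0]$, where $\epsilon_0=1/(8d^2R)$. Then $G\Omega\subset D$. On any fixed bounded set, $G$ and $G^{-1}$ move points by at most $C/R$.

\begin{lemma}\label{angle}
Let $S\subset D$ have thickness at most $\tau>0$. Let $U_0$ be a space of $L^2$ vector fields that vanish outside $S$, with $\dim U_0\le CR^P$. Put $U=\{F\circ G:F\in U_0\}$. For every fixed subspace $E\subset\cH$ of finite dimension $q$,
\[
\E\|\Pi_E\Pi_U\|_{HS}^2\le R^C\tau q^{1/d},\qquad
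\Prob\big(\|\Pi_E\Pi_U\|>\tfrac12\big)\le R^C\tau^dq.
\]
\end{lemma}
\begin{proof}
Assume $q\ge1$. Fix a smooth function $\chi$ supported in $[-\frac12,\frac12]^d$, with integral $1$ and vanishing moments of orders $1,\dots,d$. For $k>0$ put $\chi_k=k^d\chi(k\,\cdot)$. For $F$ vanishing outside $S$, write $F^{lo}=\chi_k*F$ and $F^{hi}=F-F^{lo}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{lo}
|F^{lo}|^2\le(|\chi_k|*\one_S)(|\chi_k|*|F|^2)\le Ck\tau\,|\chi_k|*|F|^2.
\end{equation}
This holds for all $k$, and $|\widehat\chi|\ge1/2$ near the origin. Hence $\int_{|\xi|\le r}|\widehat F|^2\le Cr\tau\|F\|_{L^2}^2$ for all $r>0$. Moreover $|1-\widehat\chi(\xi/k)|^2|\xi|^{-d}\le C\max\{k,|\xi|\}^{-d}$. Summing over dyadic shells gives
\begin{equation}\label{hi}
\int|\widehat{F^{hi}}(\xi)|^2|\xi|^{-d}d\xi\le C\tau k^{1-d}\|F\|_{L^2}^2.
\end{equation}

Let $v\in L^2$ have compact support. As a function of $y$, the integral $\int F^{hi}(Jx+y)\cdot v(x)\,dx$ has Fourier transform $\widehat{F^{hi}}(\xi)\cdot\widehat v(-J^\top\xi)$. The density of $y$ is at most $CR^d$. For fixed $\xi\ne0$, the density of $J^\top\xi$ is at most $CR^d|\xi|^{-d}$. To see this, condition on all rows of $J$ except one with $|\xi_i|$ maximal. Plancherel's theorem and \eqref{hi} now give
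\begin{equation}\label{calderon}
\E\Big|\int(F^{hi}\circ G)\cdot v\,dx\Big|^2\le CR^{2d}\tau k^{1-d}\|F\|_{L^2}^2\|v\|_{L^2}^2.
\end{equation}

From now on let $k\ge R$. Divide $D$ into $(3R)^d$ cubes $Q$ of side $1/R$. The field $(\one_QF)^{hi}\circ G$ is supported in the $C/R$-neighborhood $Q^*$ of $Q$, on which $\mu$ is constant up to a bounded factor. For $v\in\cH$, apply \eqref{calderon} to $\one_QF$ and $\one_{Q^*}\mu v$. Summing over $Q$ with the Cauchy--Schwarz inequality gives
\[
\E\langle F^{hi}\circ G,v\rangle_\cH^2\le R^C\tau k^{1-d}\|F\|_\cH^2\|v\|_\cH^2.
\]
The slow variation of $\mu$ and \eqref{lo} also give
\[
\|F\circ G\|_\cH\ge c\|F\|_\cH,\qquad\|F^{lo}\circ G\|_\cH^2\le Ck\tau\|F\|_\cH^2.
\]
Let $(F_i)$ be an $\cH$-orthonormal basis of $U_0$, and put $Z_k=\sum_i\|\Pi_E(F_i^{hi}\circ G)\|_\cH^2$. The last three estimates show that, for a constant $C_*$,
\[
\|\Pi_E\Pi_U\|^2\le C_*(k\tau+Z_k),\qquad\E Z_k\le R^Cq\tau k^{1-d}.
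\]
For the first claim take $k=Rq^{1/d}$ and use $\|\Pi_E\Pi_U\|_{HS}^2\le\dim U\,\|\Pi_E\Pi_U\|^2$. For the second take $k=1/(8C_*\tau)$ and use Markov's inequality. If this $k$ is smaller than $R$, the claimed bound exceeds $1$ for a suitable $C$.
\end{proof}

For $\vartheta\in[-2B,2B]^P$, let $U_0(\vartheta)$ consist of the vector fields whose components lie in the span of
\[
\one_{S(\vartheta)}\,\partial_\theta^\nu\partial_{x_j}\phi_i(\cdot;\vartheta),\qquad|\nu|\le R,\quad j\le d,\quad i\le m_L.
\]
Its dimension is at most $CR^P$.

The initialization already contains the randomness that Lemma \ref{angle} needs. Let $\theta^G$ be obtained from $\theta$ by replacing $(W^1,b^1)$ with $(W^1J^{-1},b^1-W^1J^{-1}y)$. Then
\begin{equation}\label{equiv}
\phi_i(x;\theta)=\phi_i(Gx;\theta^G).
\end{equation}
The map $\theta\mapsto\theta^G$ is linear. Its $\ell^\infty$ operator norm is at most $2$, and its determinant is $(\det J)^{-m_1}\ge c$. Take independent copies $G_1,\dots,G_A$ of $G$, independent of the initialization, and put
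\[
\vartheta_s=(\theta_s^0)^{G_s},\qquad U_s=\{F\circ G_s:F\in U_0(\vartheta_s)\},\qquad V=U_1+\dots+U_A.
\]
By a change of variables, every measurable $\Phi\ge0$ satisfies
\begin{equation}\label{dominate}
\E\,\Phi(\vartheta_s,G_s)\le C\,\E\,\Phi(\vartheta,G),
\end{equation}
where $\vartheta$ is uniform on $[-2B,2B]^P$ and \emph{independent} of $G$.

\begin{proposition}\label{trace}
For every fixed subspace $E\subset\cH$ of dimension $K^d$,
\[
\E\tr(\Pi_E\Pi_V)\le R^CAB^{-L}K.
\]
\end{proposition}
\begin{proof}
Put $h=B^{-L}$. We may assume $Ah\le K^{d-1}$, since the trace is at most $K^d$. Let $t(\vartheta)$ be the smallest number $2^jh$, $j=0,1,\dots$, that is at least $\tau(S(\vartheta))$. Put $t_s=t(\vartheta_s)$. There are at most $CR$ possible values. For each value $\tau$, Proposition \ref{thick}, Markov's inequality and \eqref{dominate} give
\begin{equation}\label{tail}
\Prob(t(\vartheta)\ge\tau)+\Prob(t_s\ge\tau)\le R^Ch/\tau.
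\end{equation}

Let $V_{\tau,s}$ be the sum of those $U_{s'}$, $s'\ne s$, for which either $t_{s'}>\tau$, or $t_{s'}=\tau$ and $s'<s$. For fixed $\tau$ and $s$ this space is independent of $(\vartheta_s,G_s)$. By \eqref{tail},
\begin{equation}\label{dim}
\E\dim V_{\tau,s}\le R^CAh/\tau\le R^CK^{d-1}/\tau.
\end{equation}
Put $\Delta(V',U)=\tr(\Pi_E(\Pi_{V'+U}-\Pi_{V'}))$. Adding the spaces in decreasing order of $t_s$ gives
\begin{equation}\label{telescope}
\tr(\Pi_E\Pi_V)=\sum_{s,\tau}\one_{\{t_s=\tau\}}\Delta(V_{\tau,s},U_s).
\end{equation}

The operator $\Pi_{V'+U}-\Pi_{V'}$ is the projection onto $U'=(I-\Pi_{V'})U$. Hence $0\le\Delta(V',U)\le\dim U$. Suppose that $\|\Pi_{V'}\Pi_U\|\le1/2$. Then $\|(I-\Pi_{V'})F\|^2\ge\frac34\|F\|^2$ for $F\in U$, and so
\[
\|\Pi_{U'}v\|^2=\sup_{0\ne F\in U}\frac{\langle(I-\Pi_{V'})v,F\rangle^2}{\|(I-\Pi_{V'})F\|^2}\le\frac43\|\Pi_U(I-\Pi_{V'})v\|^2.
\]
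Sum over an orthonormal basis of $E$, and put $E'=(I-\Pi_{V'})E$. In all cases we obtain
\[
\Delta(V',U)\le\tfrac43\|\Pi_{E'}\Pi_U\|_{HS}^2+\dim U\cdot\one_{\{\|\Pi_{V'}\Pi_U\|>1/2\}}.
\]
The space $E'$ has dimension at most $K^d$ and does not depend on $U$.

Now condition on $V_{\tau,s}$ and apply \eqref{dominate}. Then condition on $\vartheta$ and apply Lemma \ref{angle} to $E'$ and to $V_{\tau,s}$. Using \eqref{tail}, Jensen's inequality and \eqref{dim}, we find
\begin{align*}
\E\big[\one_{\{t_s=\tau\}}\Delta(V_{\tau,s},U_s)\big]
&\le R^C\frac h\tau\Big(\tau K+\E\min\{1,\tau^d\dim V_{\tau,s}\}\Big)\\
&\le R^C\frac h\tau\Big(\tau K+\min\{1,(\tau K)^{d-1}\}\Big)\le R^ChK.
\end{align*}
The sum \eqref{telescope} has at most $CRA$ terms.
\end{proof}

\subsection{Lower Bound}

Let $K$ be a positive integer and let $r_0$ be the side of $Q_0$. Divide $Q_0$ into $K^d$ equal cubes with lower corners $x_j$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ and put
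\[
\varphi_j(x)=K^{-2}\varphi\big(K(x-x_j)/r_0\big),\qquad u_\varsigma=\sum_j\varsigma_j\varphi_j,\qquad\varsigma\in\{\pm1\}^{K^d}.
\]
Normalize $\varphi$ so that $f_\varsigma=-\Delta u_\varsigma+u_\varsigma$ satisfies $\|f_\varsigma\|_{L^\infty}\le1$ for all $K$ and $\varsigma$. Then $u_\varsigma$ solves all three boundary value problems with $f=f_\varsigma$, $w=1$ and $g=0$. Also $\|\nabla u_\varsigma\|_{L^2}=c_*/K$ for a constant $c_*>0$.

\begin{theorem}\label{lower}
Let $d\ge3$, $B\ge2$, $M\ge1$ and $0\le\rho\le\frac12c_0B^{1-L}$. Let $A,K$ be positive integers, and put $\lambda=\ln(2BMK)$.
\begin{enumerate}
\item There is a deterministic $\varsigma$ such that
\[
\Prob\Big(\dist_{H^1}(u_\varsigma,\mathcal F)\le\frac{c_*}{4K}\Big)\le C\lambda^C\frac{A}{B^LK^{d-1}}.
\]
\item If $K\ge C\lambda B^L$, there is $\varsigma$ such that $\dist_{H^1}(u_\varsigma,\mathcal F)>c_*/(4K)$ for every initialization.
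\item The conclusion of (2) also holds if $K^{(d-3)/2}\ge CM\sqrt\lambda$.
\end{enumerate}
\end{theorem}
\begin{remark}
Suppose that a method with values in $\mathcal F$ has error at most $\varepsilon\le c_*/4$ with probability at least $1/2$, for each of these source terms. Taking $K=\lfloor c_*/(4\varepsilon)\rfloor$ gives \eqref{law}. Parts (2) and (3) use standard counting and random sign arguments, and are included to complete the description.
\end{remark}
\begin{proof}
Take $R=\lceil C'\lambda\rceil$ with $C'$ large. The errors $CMB^L2^{-R}$ below are then at most $c_*/(4K)$. Let $E$ be the span of the fields $\nabla\varphi_j$. They are orthogonal and have equal norms. So for every finite-dimensional $V'\subset\cH$, averaging over all signs gives
\begin{equation}\label{average}
\operatorname{avg}_\varsigma\frac{\|\Pi_{V'}\nabla u_\varsigma\|_\cH^2}{\|\nabla u_\varsigma\|_\cH^2}=K^{-d}\tr(\Pi_E\Pi_{V'}).
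\end{equation}

(1) Let $W\in\mathcal C$. Then $\|\theta_s^{G_s}-\vartheta_s\|_\infty\le2\rho\le c_0B^{1-L}$. We approximate $\nabla\phi_i(\cdot;\theta_s^{G_s})$ on $D$ by a field $F_{s,i}\in U_0(\vartheta_s)$.

On $S(\vartheta_s)$ we use the Taylor polynomial of degree $R$ in the parameters, centered at $\vartheta_s$. By Lemma \ref{analytic}(3) the error is at most $CB^L2^{-R}$. Elsewhere we use zero. Clipping changes the activation by at most $2e^{-2R}$, so it changes each preactivation by at most $CB^{L-1}e^{-2R}\le1/2$. At a point of $D\setminus S(\vartheta_s)$, Lemma \ref{analytic}(1) therefore gives a layer in which all preactivations of $\theta_s^{G_s}$ have modulus at least $R-1$. By the chain rule, the gradient there is at most $CB^Le^{-2R}$.

Put $F=\sum_s\sum_{i\ge1}a_{s,i}J_s^\top(F_{s,i}\circ G_s)\in V$. By \eqref{equiv}, $|\nabla f_W-F|\le CMB^L2^{-R}$ on $\Omega$. Also $|F|\le CMB^L$, and $F$ is supported in a fixed bounded set. Since $\mu\le4^{-R}$ outside $\Omega$,
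\[
\|\nabla u_\varsigma-F\|_\cH\le\|u_\varsigma-f_W\|_{H^1(\Omega)}+CMB^L2^{-R}.
\]
The event in (1) thus implies $\dist_\cH(\nabla u_\varsigma,V)\le\frac12\|\nabla u_\varsigma\|_\cH$, that is,
\[
\|\Pi_V\nabla u_\varsigma\|_\cH^2\big/\|\nabla u_\varsigma\|_\cH^2\ge3/4.
\]
By \eqref{average} and Proposition \ref{trace}, there is $\varsigma$ for which this ratio has expectation at most $R^CAB^{-L}K^{1-d}$. Markov's inequality finishes the proof.

(2) Divide $Q_0$ into at most $CB^{Ld}$ cubes of side at most $c_0B^{-L}$. Let $V'$ be the space of piecewise polynomial fields of degree at most $R$ on this partition. Then $\dim V'\le C(RB^L)^d\le K^d/2$. By \eqref{average}, some $\nabla u_\varsigma$ has distance at least $c_*/(\sqrt2K)$ from $V'$. By Lemma \ref{analytic}(3), every $\nabla f_W$ is within $c_*/(4K)$ of $V'$ in $L^2(Q_0)$. The claim follows from the triangle inequality.

(3) For $\theta\in[-2B,2B]^P$ and $i\le m_L$, put $\kappa_j=\int\nabla\phi_i\cdot\nabla\varphi_j$. Integration by parts gives $|\kappa_j|\le CK^{-d}$. Lemma \ref{BV} gives $\sum_j|\kappa_j|\le CK^{-1}\int_{Q_0}|\nabla\phi_i|\le C/K$. Hence $\sum_j\kappa_j^2\le CK^{-d-1}$.

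The sum $\sum_j\varsigma_j\kappa_j=-\int\phi_i\Delta u_\varsigma$ is $CB^{L-1}$-Lipschitz in $\theta$. Apply Hoeffding's inequality to random signs, with a union bound over $i$ and over a parameter grid of mesh $B^{-L}K^{-d}$. This gives one $\varsigma$ for which the sum has modulus at most $C\sqrt\lambda K^{-(d+1)/2}$ for all $\theta$ and $i$. Consequently
\[
\int\nabla f_W\cdot\nabla u_\varsigma\le CM\sqrt\lambda K^{-(d+1)/2}\le\tfrac12\|\nabla u_\varsigma\|_{L^2}^2,
\]
and $\|\nabla f_W-\nabla u_\varsigma\|_{L^2(\Omega)}\ge c_*/(2K)$.
\end{proof}

\subsection{Upper Bound}

A fixed fraction of the random subnetworks are almost exactly smoothed indicators of half-spaces. We use only these.

\begin{proposition}\label{approx}
Let $B\ge8$, $1\le K\le B^L$ and $A'\ge B^LK^{d-1}$. Fix a group of $A'$ subnetworks. With probability at least $1/2$ over their initialization, there is $a^*$, supported on this group, such that
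\[
\|v_{a^*}-u^*\|_\fa\le C/K,\qquad\|a^*\|_1\le CK^{(d-3)/2},\qquad|a^*|^2\le CK^{d-3}/A'.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: useful subnetworks.} Consider the following conditions on one subnetwork.
\begin{itemize}
\item For $l<L$ and $i\ge2$: $b_i^l\ge B/2$, and $|W_{ij}^l|\le B/(4m_{l-1})$ for all $j$.
\item For $2\le l\le L$: $W_{11}^l\ge B/2$, and $|b_1^l|$ and all $|W_{1j}^l|$ with $j\ge2$ are at most $B/(4m_{l-1})$.
\end{itemize}
Define increasing functions of one variable by
\[
\zeta_1(y)=y,\qquad\zeta_l=W_{11}^l\tanh\zeta_{l-1}+b_1^l+\sum_{j\ge2}W_{1j}^l,\qquad\psi=\tanh\zeta_L.
\]
The neurons in the first condition have preactivation at least $B/4$ on $[0,1]^d$. Their outputs are therefore within $CB^Le^{-B/2}$ of $1$ in $C^1$. Later layers amplify this error by at most a power of $B$. Hence
\begin{equation}\label{ridge}
\|\phi_1-\psi(z_1^1)\|_{C^1([0,1]^d)}\le Ce^{-cB}.
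\end{equation}

If $|\zeta_{l-1}|\ge1$, then $\zeta_l$ has the same sign and $|\zeta_l|\ge B(\frac12\tanh1-\frac14)>B/8\ge1$. So $\zeta_L$ has a zero $y_0\in(-1,1)$, and $m=\psi(\infty)-\psi(-\infty)\in[1,2]$. Where $|\zeta_L|\le B/8$, we have $|\zeta_l|<1$ for all $l<L$, and thus $\zeta_L'\ge(B/5)^{L-1}$. It follows that
\[
|\zeta_L(y)|\ge\min\{B/8,(B/5)^{L-1}|y-y_0|\}.
\]
The chain rule bounds $\psi'(y)$ both by $4B^{L-1}e^{-2|\zeta_L(y)|}$ and by $4B^{L-1}e^{-2|y|}$. Hence $\psi'(y)\le4B^{L-1}e^{-|\zeta_L(y)|-|y|}$.

Write $z_1^1(x)=r(\omega\cdot x-t)+y_0$ with $|\omega|=1$, and put $t_0=d+1$. Let $\mathcal G$ be the event that the two conditions hold, that $B/(4t_0)\le r\le B/(2t_0)$, and that $|t|\le t_0$. All these values of $(r,\omega,t)$ correspond to points inside the initialization box. Therefore $\Prob(\mathcal G)\ge c$. Given $\mathcal G$, the pair $(\omega,t)$ is uniform on $\mathbb S^{d-1}\times[-t_0,t_0]$ and independent of $(r,\psi)$. The probability density $\varkappa(y)=r\psi'(ry+y_0)/m$ is at most $CB^L(e^{-cB^L|y|}+e^{-B/8-cB|y|})$. Thus
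\begin{equation}\label{moments}
\int y^2\varkappa\le CB^{-2L},\qquad\int\varkappa^2\le CB^L,\qquad\int_{|y|>1}\varkappa\le Ce^{-cB}.
\end{equation}

\emph{Step 2: a random function with mean close to $u^*$.} Extend $u^*$ to a function with $H^2(\R^d)$ norm at most $C$, supported in $D$. Define the real functions
\[
p_\omega(t)=\frac1{2(2\pi)^d}\int_{-K}^K\widehat{u^*}(k\omega)e^{ikt}|k|^{d-1}dk.
\]
We have $\|p_\omega\|_{C^1}\le CK^{d+1}$. By Plancherel's theorem and $d\ge3$,
\[
\int_{\mathbb S^{d-1}}\|p_\omega\|_{H^1(\R)}^2d\omega\le C\int_{|\xi|\le K}(1+|\xi|^2)|\xi|^{d-1}|\widehat{u^*}|^2d\xi\le CK^{d-3}.
\]
Put
\[
\Phi=\frac{|\mathbb S^{d-1}|\one_{\mathcal G}}{\Prob(\mathcal G)}\Big(p_\omega(-t_0)+2t_0p_\omega'(t)\frac{\phi_1-\psi(-\infty)}m\Big)=:\tilde a_0+\tilde a_1\phi_1.
\]
Then $\E(\tilde a_0^2+\tilde a_1^2)\le CK^{d-3}$. On $\mathcal G$, \eqref{ridge}, \eqref{moments} and $\gamma\le CB^L$ give $\|1\|_\fa^2+\|\phi_1\|_\fa^2\le CB^L$. Hence $\E\|\Phi\|_\fa^2\le CB^LK^{d-3}$.

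To compute $\E\Phi$, replace $\phi_1$ by $\psi(z_1^1)$ and average over $t$. The bracket becomes
\[
p_\omega(-t_0)+\int_{-t_0}^{t_0}p_\omega'(t)\int_{-\infty}^{\omega\cdot x-t}\varkappa(y)\,dy\,dt=\int p_\omega([\omega\cdot x-y])\varkappa(y)\,dy,
\]
where $[\cdot]$ denotes clipping to $[-t_0,t_0]$. For $x\in\Omega$ the clipping acts only when $|y|>1$. By \eqref{ridge} and \eqref{moments}, the replacement and the removal of the clipping cost at most $CK^{d+1}e^{-cB}$ in $W^{1,\infty}(\Omega)$. Since $K\le B^L$, they cost at most $C/K$ in $\|\cdot\|_\fa$.

Averaging over $\omega$ and $(r,\psi)$ now gives the function $\bar u$ with
\[
\widehat{\bar u}(\xi)=\widehat{u^*}(\xi)\,\one_{\{|\xi|\le K\}}\,\E\Big[\int\cos(|\xi|y)\varkappa(y)\,dy\ \Big|\ \mathcal G\Big].
\]
By \eqref{moments}, the multiplier differs from $1$ by at most $C\min\{1,|\xi|^2/K^2\}$. So $\|\bar u-u^*\|_{L^2}\le CK^{-2}$ and $\|\bar u-u^*\|_{H^1}\le CK^{-1}$. The trace inequality and $\gamma\le CK$ then give $\|\E\Phi-u^*\|_\fa\le C/K$.

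\emph{Step 3: sampling.} Let $v_{a^*}$ be the average of the $A'$ independent copies of $\Phi$. Then
\[
\E\|v_{a^*}-u^*\|_\fa^2\le CK^{-2}+CB^LK^{d-3}/A'\le CK^{-2}.
\]
Also $\E\|a^*\|_1\le CK^{(d-3)/2}$ and $\E|a^*|^2\le CK^{d-3}/A'$. With probability at least $1/2$, none of these three quantities exceeds six times its mean.
\end{proof}

\section{Generalization Error}

Put $\Lambda=\ln(nA)$. From now on we assume $n\ge3$, $B\ge8$, $K\ge1$ and
\begin{gather}
B^L\ge K,\qquad A\ge C_1B^LK^{d-1}\Lambda,\qquad M\ge C_1K^{(d-3)/2},\label{H1}\\
K^{d-1}\Lambda\le A\eta T\le\frac{n}{C_1B^LK^2\Lambda},\label{H2}\\
\rho\le\frac1{K^2MB^{2L-1}},\qquad\eta\le\frac1{C_1(AB^{2L}+M^2B^{4L-2})},\label{H3}
\end{gather}
where $C_1\ge4$ is a sufficiently large constant.

\begin{lemma}\label{leverage}
With probability at least $1-1/n$ over the initialization,
\begin{equation}\label{lev}
|\nabla v_a(x)|^2+(1+\gamma)v_a(x)^2\le CAB^L|a|^2\qquad\text{for all }a\text{ and }x\in\overline\Omega.
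\end{equation}
\end{lemma}
\begin{proof}
The bound on the second term follows from $|\phi_i|\le1$ and $\gamma\le CB^L$. For the first, put $Z_s(x)=\sum_i|\nabla\phi_i(x;\theta_s^0)|^2$. The chain rule gives
\[
Z_s(x)\le CB^{2L}\prod_{l=1}^L\sum_j\cosh^{-4}z_j^l(x)\le CB^{2L}.
\]
Integrate over $b^L,b^{L-1},\dots,b^1$ in this order. Each step gains a factor $C/B$, so $\E Z_s(x)\le CB^L$. The scalar Chernoff bound gives $\sum_sZ_s(x)\le CAB^L$ except with probability $e^{-AB^{-L}}\le(nA)^{-C_1}$.

By Lemma \ref{analytic}, $Z_s$ is $CB^{3L}$-Lipschitz. So it suffices to take a union bound over a grid of mesh $B^{-2L}$, which has at most $CA^{2d}$ points. The Cauchy--Schwarz inequality then gives \eqref{lev}.
\end{proof}

\begin{proposition}\label{gen}
Fix an initialization that satisfies \eqref{lev}, and a vector $a^*$ with $N(a^*)\le C$. With probability at least $1-2/n$ over the samples,
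\[
\tfrac12N^2\le\widehat N^2\le2N^2\qquad\text{and}\qquad\mathcal E_{gen}\le C/K.
\]
\end{proposition}
\begin{proof}
Put $q=A\eta TB^L$. By \eqref{H2}, $q\ge1$ and $q\Lambda/n\le1/(C_1K^2)$. The form $\widehat N^2$ is an average of $n$ independent nonnegative forms, one for each pair $(X_i,Y_i)$. Each has mean $N^2$ and, by \eqref{lev}, is at most $CqN^2$. Lemma \ref{chernoff}, applied in an $N$-orthonormal basis, gives the first claim except with probability $2A(m_L+1)e^{-cn/q}\le1/n$.

Next, $\Xi$ is the centered average of i.i.d.\ vectors $Z_i$, defined by
\begin{multline*}
Z_i\cdot a=|\Omega|\big(\nabla v_{a^*}\cdot\nabla v_a+(wv_{a^*}-f)v_a\big)(X_i)\\
+|\partial\Omega|\big((\gamma v_{a^*}-\tilde g)v_a\big)(Y_i).
\end{multline*}
By \eqref{data} and \eqref{lev}, almost surely
\[
\sqrt{\eta T}\,|Z_i|\le C\sqrt q\,\big(1+|\nabla v_{a^*}(X_i)|+|v_{a^*}(X_i)|+\sqrt\gamma\,|v_{a^*}(Y_i)|\big).
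\]
Since $N(a^*)\le C$, the right side has second moment at most $Cq$. By \eqref{lev} it is also bounded by $Cq$. Lemma \ref{bernstein} gives $\mathcal E_{gen}\le C(\sqrt{q\Lambda/n}+q\Lambda/n)\le C/K$.
\end{proof}

\section{Optimization Error}

As in \cite{KK,JLW}, we use convexity in the outer weights. We also keep the term $|a_T-a^*|^2$, which supplies the regularization in $\widehat N$.

\begin{proposition}\label{opt}
If $\|a^*\|_1\le M$, then almost surely
\[
\mathcal E_{opt}\le\frac{|a^*|^2}{2\eta T}+\frac C{K^2}\big(1+\widehat N(a^*)+\widehat N(\bar a)\big),\qquad
\|f_{W_T}-v_{a_T}\|_{H^1}\le\frac C{K^2}.
\]
\end{proposition}
\begin{proof}
Put $\|v\|_*=\sup_{\overline\Omega}(|\nabla v|+B^L|v|)$. Then $\|v\|_{\ha}+|\widehat\ell(v)|\le C\|v\|_*$. Let dots denote derivatives along a unit direction in parameter space, at a point of $\mathcal C$. Lemma \ref{analytic}(2) gives
\begin{gather*}
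\|f_W\|_*\le CMB^L,\qquad\|\dot f_W\|_*\le C(\sqrt AB^L+MB^{2L-1}),\\
\|\ddot f_W\|_*\le CMB^{3L-2}.
\end{gather*}
The second derivative of the loss is therefore
\[
\|\dot f_W\|_{\ha}^2+\ha(f_W,\ddot f_W)-\widehat\ell(\ddot f_W)\le C(AB^{2L}+M^2B^{4L-2})\le1/\eta.
\]
Thus $\hL(W_t)+\nabla\hL(W_t)\cdot(W-W_t)+|W-W_t|^2/(2\eta)$ dominates $\hL(W)$ on $\mathcal C$. This function is $1/\eta$-strongly convex, and $W_{t+1}$ minimizes it over $\mathcal C$. Hence, for every $W\in\mathcal C$,
\[
\hL(W_{t+1})\le\hL(W_t)+\nabla\hL(W_t)\cdot(W-W_t)+\frac{|W-W_t|^2-|W-W_{t+1}|^2}{2\eta}.
\]
Taking $W=W_t$ shows that the loss does not increase. Now let $W=W_t^*$ have the inner weights of $W_t$ and the outer weights $a^*$. Convexity in $a$ gives
\[
\hL(W_{t+1})\le\hL(W_t^*)+\frac{|a^*-a_t|^2-|a^*-a_{t+1}|^2}{2\eta}.
\]
Averaging over $t$ and using $a_0=0$, we get
\[
\hL(W_T)+\frac{|\bar a|^2}{2\eta T}\le\max_t\hL(W_t^*)+\frac{|a^*|^2}{2\eta T}.
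\]
Finally, let $W\in\mathcal C$ have outer part $a$. By Lemma \ref{analytic}(2) and \eqref{H3}, $\|f_W-v_a\|_*\le C\rho MB^{2L-1}\le CK^{-2}$. So $|\hL(W)-\hL(v_a)|\le CK^{-2}(1+\widehat N(a))$. Applying these bounds to $W_T$ and $W_t^*$ proves both claims.
\end{proof}

\section{Convergence Rate of DRM}

\begin{theorem}\label{upper}
Let $d\ge3$, $n\ge3$, $B\ge8$ and $K\ge1$. Assume \eqref{data} and \eqref{H1}--\eqref{H3}. Let $u$ solve the Dirichlet, Neumann or Robin problem, and use the corresponding loss of Section 2. With probability at least $1-4/n$,
\[
\|f_{W_T}-u\|_{H^1(\Omega)}\le C/K.
\]
\end{theorem}
\begin{remark}
By Theorem \ref{lower}, each condition in \eqref{H1} is necessary up to logarithms. To obtain a rate in $n$, let $n$ be large and take
\[
K=c\Big(\frac n{\ln^2n}\Big)^{\frac1{d+2}},\qquad B=K^{1/L},\qquad3C_1K^d\ln n\le A\le n^2.
\]
Take $M=C_1K^{(d-3)/2}$, choose $\rho$ and $\eta$ by \eqref{H3}, and put $T=\lceil K^{d-1}\Lambda/(A\eta)\rceil$. Then \eqref{H1} holds, and so does \eqref{H2} if $c$ is small. The error is $O((\ln^2n/n)^{1/(d+2)})$. This is the exponent obtained in \cite{Lu} for exact empirical minimizers. We do not claim that it is optimal in $n$.
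\end{remark}
\begin{proof}
Form $\lceil\log_2n\rceil$ disjoint groups of $A'$ subnetworks, with $A'\ge A/(4\Lambda)\ge B^LK^{d-1}$. With probability at least $1-1/n$, Proposition \ref{approx} succeeds for some group. By \eqref{H1} and \eqref{H2}, the resulting vector satisfies
\[
\mathcal E_{app}\le C/K,\qquad\|a^*\|_1\le M,\qquad|a^*|^2/(\eta T)\le C/K^2.
\]
It does not depend on the samples, and Lemma \ref{reg} gives $N(a^*)\le C$. So with total probability at least $1-4/n$, the conclusions of Lemma \ref{leverage} and Proposition \ref{gen} hold as well. Lemma \ref{decomp} and Proposition \ref{opt} then give
\[
N(\bar a)^2\le CK^{-2}+CK^{-1}N(\bar a),
\]
and hence $N(\bar a)\le C/K$. Each of the four terms in
\[
f_{W_T}-u=(f_{W_T}-v_{a_T})+v_{\bar a}+(v_{a^*}-u^*)+(u^*-u)
\]
now has $H^1$ norm at most $C/K$.
\end{proof}

We return to \cite{JLW}. Put $K=n^{1/(288d^3+4)}$. Apart from \eqref{oldA}, the parameters of its main theorem are
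\begin{equation}\label{theirs}
\begin{gathered}
L=2,\qquad B=c_BK^{20d^3},\qquad M=c_MK^{22d^3},\qquad\rho=\tfrac12K^{-83d^3},\\
\eta\le c_\eta K^{-206d^3}/A,\qquad T=1/\eta,
\end{gathered}
\end{equation}
with fixed positive constants $c_B,c_M,c_\eta$. The constants below may depend on them.

\begin{theorem}\label{sharp}
Let $d\ge3$, assume \eqref{theirs}, and let $n$ be sufficiently large. Put $\alpha_d=(40d^3+d-1)/(288d^3+4)$. The following statements hold for each of the three boundary conditions.
\begin{enumerate}
\item Assume \eqref{data} and $Cn^{\alpha_d}\ln n\le A\le\sqrt n$. With probability at least $1-4/n$,
\[
\|f_{W_T}-u\|_{H^1(\Omega)}\le Cn^{-\frac1{288d^3+4}}.
\]
\item Assume $A\le n^{\alpha_d}(\ln n)^{-C}$. There is $f\in C_c^\infty(\Omega)$, depending on $n$ and $A$, with $\|f\|_{L^\infty}\le1$ and the following property. If $u$ is the solution for $w=1$ and $g=0$, then with probability at least $1-1/\ln n$,
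\[
\inf_{W\in\mathcal C}\|f_W-u\|_{H^1(\Omega)}\ge cn^{-\frac1{288d^3+4}}\ln n.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $B^2K^{d-1}=c_B^2n^{\alpha_d}$.

(1) We check the conditions of Theorem \ref{upper}. Since $\Lambda\le2\ln n$ and $\eta T=1$, condition \eqref{H1} and the first inequality of \eqref{H2} hold. The second holds because $B^2K^2=c_B^2K^{40d^3+2}$, while $n/A\ge K^{144d^3+2}$. For \eqref{H3}, we have
\[
\rho MB^3=O(K^{-d^3})=o(K^{-2}),\qquad\eta(AB^4+M^2B^6)=O(K^{-42d^3}).
\]

(2) We have $\rho\le c_0/(2B)$ for large $n$. Apply Theorem \ref{lower}(1) with $\lceil K/\ln n\rceil$ in place of $K$. Then $\lambda=O(\ln n)$, and the exceptional probability is at most $(\ln n)^{C'}An^{-\alpha_d}$ for a constant $C'$. Take $C\ge C'+1$.
\end{proof}

\section{Conclusion}

We have determined, up to logarithms, the width that DRM needs in dimension $d\ge3$ when tanh subnetworks of fixed shape stay near a uniform initialization and the outer weights are polynomially bounded. It is $B^L\varepsilon^{-(d-1)}$, provided that $B^L\gtrsim\varepsilon^{-1}$ and $M\gtrsim\varepsilon^{-(d-3)/2}$. For the scheme of \cite{JLW}, the exponent in the overparameterization condition can be lowered to $\alpha_d$ and no further. In this regime, greater depth reduces the initialization range that is needed, but it does not reduce the smallest possible exponent of the width or of the outer norm.

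Some questions remain. Our results do not cover $d\le2$, and we have not optimized the logarithms. The lower bound also requires a projection radius of order at most $B^{1-L}$. It would be interesting to know how the necessary width changes when the inner weights may move further.

\end{document}
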